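# RELAXATION OF STEADY VISCOUS FLOWS AT ARBITRARY REYNOLDS NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract:** Distributed optimal control of the stationary Navier-Stokes system is considered in bounded two- and three-dimensional domains. If the force has a square-integrable majorant and does not depend on the velocity, every relaxed process is shown to be a limit of ordinary ones. No smallness, uniqueness, nondegeneracy or convexity is assumed. For velocity-dependent forces a relaxation gap can occur, in every smooth domain. For velocity-independent forces and the tracking cost, a relaxed optimum whose force chatters on a set of positive measure obeys the maximum principle in qualified form, with adjoint strain at most 1/2 on that set.

**Keywords:** Navier-Stokes equations, nonuniqueness, optimal control, relaxation gap, unique continuation, maximum principle.

## Introduction

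Relaxation of a nonconvex control problem is justified only if relaxed processes can be imitated by ordinary ones. For evolutionary viscous flows this was studied in [10]. For steady flows it was proved by Málek and Roubíček [17] under a smallness condition which makes the state unique. They remark in passing, before their Proposition 1, that the result survives without uniqueness, but give no argument for this.

There is a real difficulty here. At a large Reynolds number a steady flow may disappear under an arbitrarily small change of the force, and replacing a relaxed control by an oscillating one is such a change. In the theory of ordinary differential equations, degeneracies of this kind are the known source of gaps between the original and the relaxed infimum [18, 20, 22]. In steady flow control they are usually excluded by assuming that the linearized system is invertible [5, 13]. Otherwise, under control constraints, one generally allows the multiplier of the cost to vanish, cf. [1].

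Our aim is to decide whether a relaxation gap can occur. We prove that it cannot if the force is independent of the velocity, whatever the viscosity and the closed control set. The reason is that one scalar control, acting on any set of positive measure, keeps any regular steady flow in existence under all small perturbations. The linearized system need not have this property, and it is then produced by the convective term.

The paper is arranged as follows. Section 1 fixes the problem and the assumptions. Section 2 proves the persistence property just described (Proposition 1). Section 3 deduces the absence of a gap (Proposition 2) and shows that, for the velocity-dependent forces also admitted in [17], the remark quoted above is false (Proposition 3). Section 4 treats the tracking cost. It gives a qualified maximum principle for optimal controls which can be varied in both senses along one direction, at a cost with a quadratic upper bound (Proposition 4). It also shows that the bound 1/2 on the adjoint strain, which underlies the sufficiency theorem of [17], is necessary wherever the force chatters.

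Several ideas come from elsewhere. Second-order open mapping arguments of the kind used in Lemma 4 are developed in [2, Chapter 20] and [3]. Unique continuation for Stokes-type systems goes back to [9, 21], and the passage from sets of positive measure to zeros of infinite order follows [12]. That convection can replace missing control components was shown for the evolutionary system by Coron and Lissy [6]. Global versions, among them a theorem of Liao, Lü, Wang and Zhang, are treated in [15, 16]. In particular, the fields (2.5) below, and the use of the sign change of a traceless strain, appear in [16, Section 3.1]; see also [15, Lemma 20]. The interior controls there are time-dependent and have a constant direction on an open set. Here time is absent, and both the direction and the set are merely measurable, because they are dictated by a Young measure.

## 1. THE CONTROL PROBLEM

Throughout, $\Omega\subset\mathbb R^n$, $n=2$ or $3$, is a bounded connected $C^2$-domain, and the viscosity $\mu>0$ is arbitrary. Let $V$ be the space of divergence-free fields in $W^{1,2}_0(\Omega;\mathbb R^n)$. We write $\|\cdot\|_p$ for the $L^p$-norm, $(\cdot,\cdot)$ for the $L^2$-product, and $e(w):=\frac12(\nabla w+\nabla w^\top)$. Define operators with values in $V^*$ by

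$$\langle Au,w\rangle:=(\nabla u,\nabla w),\qquad \langle\mathcal B(u,v),w\rangle:=-(e(w)u,v),\qquad \mathcal N(u):=\mu Au+\mathcal B(u,u).$$

Then $\mathcal N(u)=f$ is the weak form of $(u\cdot\nabla)u-\mu\Delta u+\nabla p=f$, $\operatorname{div}u=0$, with no-slip condition. The problem of [17] is

$$(\mathcal P)\qquad\begin{cases}\text{Minimize}& J(z,u):=\displaystyle\int_\Omega h(x,u(x),z(x))\,dx\\ \text{subject to}&\mathcal N(u)=f(\cdot,u,z),\quad u\in V,\quad z\in Z_{\rm ad},\end{cases}$$

where $Z_{\rm ad}:=\{z\in L^q(\Omega;\mathbb R^m);\ z(x)\in S(x)\text{ a.e.}\}$ and $1\le q<\infty$. The minimum is sought over pairs, since a control may have several states.

We always assume that $S$ is measurable and closed-valued, that $Z_{\rm ad}\ne\emptyset$, and that $h,f$ are Carathéodory functions satisfying, for $s\in S(x)$ and $|r|,|\tilde r|\le R$,

$$c_0|s|^q\le h(x,r,s)\le a_1(x)+\beta(R)+c_1|s|^q,\tag{1.1a}$$
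$$|h(x,r,s)-h(x,\tilde r,s)|\le(a_1(x)+\beta(R)+c_1|s|^q)|r-\tilde r|,\tag{1.1b}$$
$$|f(x,r,s)|\le a_2(x),\qquad |f(x,r,s)-f(x,\tilde r,s)|\le(a_2(x)+\beta(R))|r-\tilde r|.\tag{1.1c}$$

Here $a_1\in L^1(\Omega)$, $a_2\in L^2(\Omega)$, $c_0>0$, and $\beta$ is increasing. These are the growth conditions of [17]. Our positive results concern the case

$$f(x,r,s)=\hat f(x,s).\tag{1.2}$$

Let $\bar Z_{\rm ad}$ be the convex set of Young measures $\nu=\{\nu_x\}$ with $\nu_x(S(x))=1$ a.e. and $\int_\Omega\int|s|^q\nu_x(ds)\,dx<\infty$. Put $[\psi\bullet\nu](x):=\int\psi(x,s)\nu_x(ds)$ and $[h\circ u](x,s):=h(x,u(x),s)$. We use the relaxed problem in its Young-measure form, cf. [17, Remark 4]:

$$(\mathcal{RP})\qquad\begin{cases}\text{Minimize}& \bar J(\nu,u):=\displaystyle\int_\Omega (h\circ u)\bullet\nu\,dx\\ \text{subject to}&\mathcal N(u)=(f\circ u)\bullet\nu,\quad u\in V,\quad \nu\in\bar Z_{\rm ad}.\end{cases}$$

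Three standard regularity facts will be needed; see [14, Sections IV.4 and IV.6] and [17, Lemma 1].

**(R1)** If $y\in V$ and $Ay=G\in L^p$, $2\le p<\infty$, then $\|y\|_{W^{2,p}}\le C\|G\|_p$.

**(R2)** All states of $(\mathcal{RP})$ lie in one bounded subset of $W^{2,2}(\Omega;\mathbb R^n)$, hence in a compact subset of $V\cap C(\bar\Omega;\mathbb R^n)$.

**(R3)** If $y\in W^{2,2}$ solves $-\mu\Delta y+\nabla\pi=G$, $\operatorname{div}y=0$ in a ball $B_{2r}$, then
$$\|\nabla^2y\|_{L^2(B_r)}\le C\big(\|G\|_{L^2(B_{2r})}+r^{-1}\|\nabla y\|_{L^2(B_{2r})}\big).$$

## 2. PERSISTENCE OF STEADY FLOWS

In this section $u\in V\cap W^{2,2}(\Omega;\mathbb R^n)$ is fixed, so that $u\in L^\infty$ and $\nabla u\in L^6$. We have

$$\mathcal N(u+v)=\mathcal N(u)+Lv+\mathcal B(v,v),\qquad Lv:=\mu Av+2\mathcal B(u,v).\tag{2.1}$$

The operator $L:V\to V^*$ is a compact perturbation of $\mu A$, hence Fredholm of index zero. The adjoint equation $L^*w=G$ reads

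$$-\mu\Delta w+\nabla\pi=2e(w)u+G,\qquad\operatorname{div}w=0.\tag{2.2}$$

If $G\in L^p$ with $p>n$, two applications of (R1) give $w\in W^{2,\min(p,6)}\subset C^1(\bar\Omega;\mathbb R^n)$.

The first lemma is known for scalar functions, see [23]. We include a proof because we need it for systems. The symbol $O(r^\infty)$ means $O(r^N)$ for every $N$ as $r\to0$.

**Lemma 1.** *Let $U\in W^{2,2}_{\rm loc}(\Omega;\mathbb R^l)$ satisfy $|\Delta U|\le W|\nabla U|$ with $W\in L^6(\Omega)$. If $\|U\|_{W^{1,2}(B_r(x_0))}=O(r^\infty)$ for some $x_0\in\Omega$, then $U=0$.*

*Proof.* Let $x_0=0$ and $\sigma(x):=|x|\exp\big(-\int_0^{|x|}t^{-1}(1-e^{-t})\,dt\big)$. On $B_1$ this weight is strictly increasing in $|x|$ and comparable to $|x|$, and $|\nabla\sigma|+\sigma|\nabla^2\sigma|\le C$. We use the Carleman estimate [8], [19, Theorem 2.1]: for all large $\alpha$ and all $F\in W^{2,2}$ with compact support in $B_1\setminus\{0\}$,

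$$\alpha^{1/2}\|\sigma^{1/2-\alpha}\nabla F\|_2+\alpha^{3/2}\|\sigma^{-1/2-\alpha}F\|_2\le CK,\qquad K:=\|\sigma^{1-\alpha}\Delta F\|_2.$$

By the product rule,
$$\|\nabla^2(\sigma^{3/2-\alpha}F)\|_2=\|\Delta(\sigma^{3/2-\alpha}F)\|_2\le C\alpha^{1/2}K.$$
The same bound follows for $\|\nabla(\sigma^{3/2-\alpha}\nabla F)\|_2$ and, by the Sobolev inequality, for $\|\sigma^{3/2-\alpha}\nabla F\|_6$. The Hölder inequality now gives, with $C_*$ independent of $\alpha$,

$$\|\sigma^{1-\alpha}\nabla F\|_3\le\|\sigma^{1/2-\alpha}\nabla F\|_2^{1/2}\|\sigma^{3/2-\alpha}\nabla F\|_6^{1/2}\le C_*K.\tag{2.3}$$

Choose $r<1/2$ with $\bar B_{2r}\subset\Omega$ and $C_*\|W\|_{L^6(B_r)}\le\frac12$. Take $F=\chi\chi_\delta U$. Here $\chi\in C_c^\infty(B_{2r})$ equals 1 on $B_r$, and $\chi_\delta$ is a standard cut-off equal to 0 on $B_\delta$ and to 1 outside $B_{2\delta}$. On $B_r$,

$$|\Delta F|\le W|\nabla F|+C\delta^{-2}(W|U|+|\nabla U|+|U|)\,\mathbf 1_{B_{2\delta}\setminus B_\delta}.$$

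The first term is absorbed by the left-hand side of (2.3). The second has $L^2$-norm $O(\delta^\infty)$, by the hypothesis and the Sobolev inequality. Letting $\delta\to0$ we obtain

$$\|(\sigma/\sigma_r)^{1-\alpha}\nabla U\|_{L^3(B_r)}\le2C_*\|\Delta(\chi U)\|_2,$$

where $\sigma_r$ is the value of $\sigma$ on $\partial B_r$. As $\alpha\to\infty$ this forces $\nabla U=0$, hence $U=0$, in $B_r$.

The argument applies at every point near which $U$ vanishes, with $r$ bounded below on compact subsets of $\Omega$. The set of such points is therefore nonempty, open and relatively closed. ∎

**Lemma 2.** *If $w\in V$, $w\neq0$ and $L^*w=0$, then $e(w)$ has a positive eigenvalue almost everywhere in $\Omega$.*

*Proof.* Since $e(w)$ is symmetric and traceless, it suffices to show that $Z:=\{e(w)=0\}$ is a null set. Suppose that $0\in\Omega$ is a point of density of $Z$, and put $\mathcal E(r):=\|e(w)\|_{L^2(B_r)}$.

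The system (2.2) is unchanged if a rigid motion $\rho(x)=a+Mx$, $M^\top=-M$, is subtracted from $w$. By Korn's inequality, $\rho$ can be chosen with $\|\nabla(w-\rho)\|_{L^2(B_{2r})}\le C\mathcal E(2r)$. Thus (R3) gives, for small $r$,

$$r\|\nabla^2w\|_{L^2(B_r)}\le C\mathcal E(2r).\tag{2.4}$$

The Hölder and Sobolev inequalities then yield

$$\mathcal E(r)\le|B_r\setminus Z|^{1/3}\|e(w)\|_{L^6(B_r)}\le C\Big(\frac{|B_r\setminus Z|}{|B_r|}\Big)^{1/3}\mathcal E(2r).$$

The coefficient of $\mathcal E(2r)$ tends to zero, so iteration gives $\mathcal E(r)=O(r^\infty)$. By (2.4), also $\|\nabla^2w\|_{L^2(B_r)}=O(r^\infty)$.

Since $w\in C^1$, we have $e(w)(0)=0$. Hence $y(x):=w(x)-w(0)-\nabla w(0)x$ differs from $w$ by a rigid motion. As $y$ and $\nabla y$ vanish at 0, the Poincaré inequality on dyadic balls gives $\|y\|_{W^{2,2}(B_r)}=O(r^\infty)$.

Put $\omega_{ij}:=\partial_iy_j-\partial_jy_i$. From $\operatorname{div}y=0$ and the curl of (2.2) we get, with the summation convention,

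$$\Delta y_j=\partial_i\omega_{ij},\qquad-\mu\Delta\omega_{ij}=u_k\partial_k\omega_{ij}+2e_{jk}(y)\partial_iu_k-2e_{ik}(y)\partial_ju_k.$$

So $U:=(y,\omega)$ belongs to $W^{2,2}_{\rm loc}$ and satisfies the assumptions of Lemma 1 with $W=C(1+|\nabla u|)$. Thus $y=0$. Then $\|\nabla w\|_2^2=2\|e(w)\|_2^2=0$, a contradiction. ∎

Let $X:=V\times L^\infty(\Omega)$. The next lemma says that linear responses to forces $\phi d$, with $\phi$ scalar, detect every negative direction of a matrix field on the set $\{d\ne0\}$. No continuity of $d$ is required.

**Lemma 3.** *Let $d\in L^2(\Omega;\mathbb R^n)$, let $X_0\subset X$ be a subspace of finite codimension, and let $\mathfrak q$ be a symmetric bilinear map of $X\times X$ into a finite-dimensional space. Let $\mathcal M\subset C(\bar\Omega;\mathbb R^{n\times n}_{\rm sym})$ be compact, and let each $M\in\mathcal M$ have a negative eigenvalue on a subset of $\{d\neq0\}$ of positive measure. Then there are finitely many $\xi_i=(v_i,\phi_i)\in X_0$ such that*

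$$Lv_i=\phi_id,\qquad\mathfrak q(\xi_i,\xi_j)=0\ \ (i\ne j),\qquad\min_i\,(Mv_i,v_i)<0\ \text{ for all }M\in\mathcal M.$$

*Proof. Step 1: profiles.* Call $(x_0,\psi)$ a profile if $\psi\in C_c^\infty(\mathbb R^n)$ and $x_0\in\Omega$ is an $L^2$-Lebesgue point of $d$ with value $d_0\ne0$. Put

$$U_\psi:=\Delta\psi\,d_0-\nabla(d_0\cdot\nabla\psi),\qquad R:=\int_{\mathbb R^n}U_\psi\otimes U_\psi\,dy.\tag{2.5}$$

Then $\operatorname{div}U_\psi=0$, and $\Delta U_\psi$ equals $\Delta^2\psi\,d_0$ up to a gradient.

Given $M\in\mathcal M$, choose such a point $x_0$ and a unit vector $a$ with $M(x_0)a\cdot a<0$ and $a\cdot d_0\ne0$. Choose a unit vector $a'\perp a$ with $d_0\in\operatorname{span}\{a,a'\}$. For $\psi(y)=l^{-2}\eta(y)\cos(la'\cdot y)$ with $0\ne\eta\in C_c^\infty(\mathbb R^n)$ we have

$$U_\psi=-(d_0\cdot a)\,a\,\eta\cos(la'\cdot y)+O(1/l).$$

Hence $M(x_0):R<0$ for large $l$. By compactness there are finitely many profiles $(x_i,\psi_i)$ and $\delta>0$ such that

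$$\min_iM(x_i):R_i\le-\delta\qquad\text{for all }M\in\mathcal M.\tag{2.6}$$

*Step 2: an $L^2$-estimate.* Let $v\in V$ be $L^2$-orthogonal to $\ker L$. By the Fredholm alternative and (R1), the equation $L^*\zeta=v$ has a solution with $\|\zeta\|_{W^{2,2}}\le C\|v\|_2$. Since $\|v\|_2^2=\langle Lv,\zeta\rangle$, it follows that

$$\|v\|_2\le C\sup\{\langle Lv,\zeta\rangle;\ \zeta\in V,\ \|\zeta\|_{W^{2,2}}\le1\}.\tag{2.7}$$

*Step 3: realization of a profile.* Fix a profile $(x_0,\psi)$ and a subspace $X'\subset X$ of finite codimension. We construct $(v_r,\phi_r)\in X'$ with $Lv_r=\phi_rd$ such that

$$(Mv_r,v_r)\to M(x_0):R\quad\text{as }r\to0,\text{ uniformly for }M\in\mathcal M.\tag{2.8}$$

Fix $N>n(n+1)+\dim\ker L^*+\operatorname{codim}X'$ and translates $\psi^1,\dots,\psi^N$ of $\psi$ with disjoint supports in a ball $B_\varrho(0)$. For $\gamma\in\mathbb R^N$ and small $r$ put $\psi_\gamma:=\sum\gamma_k\psi^k$ and

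$$U_r(x):=r^{-n/2}U_{\psi_\gamma}\Big(\frac{x-x_0}r\Big),\qquad\phi_r(x):=-\mu r^{-n/2-2}(\Delta^2\psi_\gamma)\Big(\frac{x-x_0}r\Big).$$

Then $U_r\in V$ and $\mu AU_r=\phi_rd_0$. We impose three groups of linear conditions on $\gamma$:

1. $\phi_rd$ is orthogonal to all affine vector fields.
2. $\phi_rd$ is orthogonal to $\ker L^*$. Then $Lv_r=\phi_rd$ has exactly one solution which is $L^2$-orthogonal to $\ker L$.
3. $(v_r,\phi_r)\in X'$.

There are fewer than $N$ conditions, so for each $r$ they hold for some unit vector $\gamma=\gamma(r)$.

Integration by parts shows that $\phi_rd_0$ is also orthogonal to affine fields. Subtracting from $\zeta\in V\cap W^{2,2}$ its best affine approximation on $B_{\varrho r}(x_0)$, we therefore get

$$|(\phi_r(d-d_0),\zeta)|\le Cr^{-n/2-2}\|d-d_0\|_{L^2(B_{\varrho r}(x_0))}\,r^2\|\nabla^2\zeta\|_2=o(1)\|\zeta\|_{W^{2,2}}.$$

Moreover, $|\langle\mathcal B(u,U_r),\zeta\rangle|\le\|u\|_\infty\|U_r\|_{6/5}\|\nabla\zeta\|_6$, and $\|U_r\|_{6/5}=O(r^{n/3})$. The latter bound also gives $\Pi U_r\to0$, where $\Pi$ is the $L^2$-projection onto $\ker L$. Now

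$$L(v_r-U_r+\Pi U_r)=\phi_r(d-d_0)-2\mathcal B(u,U_r),$$

so (2.7) implies $\|v_r-U_r\|_2\to0$. Finally, $\int U_r\otimes U_r\,dx=|\gamma|^2R=R$, and the support of $U_r$ shrinks to $x_0$. Since $\mathcal M$ is bounded and equicontinuous, (2.8) follows.

*Step 4.* Choose the $\xi_i$ successively. Apply Step 3 to the profile $(x_i,\psi_i)$ with $X':=\{\xi\in X_0;\ \mathfrak q(\xi,\xi_j)=0\text{ for }j<i\}$, taking $r$ so small that the error in (2.8) is below $\delta$. Then (2.6) gives the assertion. ∎

We also need a second-order implicit function theorem, cf. [2, 3]. Let $Y$ be a Hilbert space, and let $T:X\to Y$ be a bounded linear operator whose restriction to $V\times\{0\}$ is Fredholm. Then $\operatorname{ran}T$ is closed and its annihilator $\Lambda\subset Y^*$ is finite-dimensional. Let $Q:X\times X\to Y$ be bounded, bilinear and symmetric.

**Lemma 4.** *Let $\xi_1,\dots,\xi_k\in\ker T$ and $y_1,\dots,y_l\in Y$; either family may be empty. Assume that $Q(\xi_i,\xi_j)\in\operatorname{ran}T$ for $i\ne j$, and that every nonzero element of $\Lambda$ is negative on at least one of the vectors $Q(\xi_i,\xi_i)$, $y_j$. Then there are a finite-dimensional space $\Phi\subset L^\infty(\Omega)$ and constants $\varepsilon_0,\delta_0,C>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $\|g\|_Y\le\delta_0\varepsilon^2$, the equation*

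$$T\xi+Q(\xi,\xi)+\sum_jt_jy_j=g\tag{2.9}$$

*has a solution with $\xi\in V\times\Phi$, $\|\xi\|_X\le C\varepsilon$ and $0<t_j\le C\varepsilon^2$, which for fixed $\varepsilon$ depends continuously on $g$.*

*Proof.* Choose $\Phi$ so that $V\times\Phi$ contains all $\xi_i$ and is mapped by $T$ onto $\operatorname{ran}T$. The classes of $Q(\xi_i,\xi_i)$ and $y_j$ in $Y/\operatorname{ran}T$ lie in no closed half-space bounded by a hyperplane through 0. Hence they span this space, and zero is a combination of them with strictly positive coefficients $\bar s_i^2$, $\bar\tau_j$.

For $\zeta\in V\times\Phi$ put

$$\Gamma(\varepsilon;s,\tau,\zeta):=T\zeta+Q\Big(\sum s_i\xi_i+\varepsilon\zeta,\ \sum s_i\xi_i+\varepsilon\zeta\Big)+\sum\tau_jy_j.$$

There is $\bar\zeta$ with $\Gamma(0;\bar s,\bar\tau,\bar\zeta)=0$. At this point the derivative with respect to $(s,\tau,\zeta)$ is onto. Indeed, its range contains $\operatorname{ran}T$ and, modulo $\operatorname{ran}T$, the vectors $2\bar s_iQ(\xi_i,\xi_i)$ and $y_j$.

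The implicit function theorem, applied on a complement of the kernel of this derivative, gives a solution of $\Gamma(\varepsilon;s,\tau,\zeta)=\tilde g$ near $(\bar s,\bar\tau,\bar\zeta)$. It is defined and continuous for $|\varepsilon|\le\varepsilon_0$ and $\|\tilde g\|\le\delta_0$. Take $\tilde g=g/\varepsilon^2$, $\xi=\varepsilon\sum s_i\xi_i+\varepsilon^2\zeta$ and $t=\varepsilon^2\tau$. ∎

**Proposition 1.** *Let $u\in V\cap W^{2,2}(\Omega;\mathbb R^n)$ and $0\ne d\in L^2(\Omega;\mathbb R^n)$. There are a finite-dimensional space $\Phi\subset L^\infty(\Omega)$ and $\varepsilon_0,\delta_0>0$ such that, for each $0<\varepsilon\le\varepsilon_0$, there is a continuous map $g\mapsto(v,\phi)\in V\times\Phi$ on the ball $\|g\|_{V^*}\le\delta_0\varepsilon^2$ with*

$$\mathcal N(u+v)=\mathcal N(u)+g+\phi d,\qquad\|v\|_V+\|\phi\|_\infty\le\varepsilon.\tag{2.10}$$

*Proof.* Take $Y=V^*$, $T(v,\phi):=Lv-\phi d$ and $Q((v,\phi),(v',\phi')):=\mathcal B(v,v')$. Then $\Lambda\subset\ker L^*$. By Lemma 2, the compact set $\mathcal M:=\{-e(w);\ w\in\Lambda,\ \|w\|_V=1\}$ satisfies the hypothesis of Lemma 3.

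Apply that lemma with $X_0=X$ and with $\mathfrak q$ equal to $Q$ modulo $\operatorname{ran}T$. Since $\langle\mathcal B(v,v),w\rangle=(-e(w)v,v)$, the resulting $\xi_i$ satisfy the assumptions of Lemma 4 with $l=0$. By (2.1), equation (2.9) is the equation in (2.10). It remains to rescale $\varepsilon$. ∎

**Remark 1.** The square-root dependence on $g$ cannot be improved in general. Suppose that $L$ is not invertible, as happens when $u$ is the midpoint of two different flows driven by the same force. Take $0\ne w\in\ker L^*$ and $d$ pointwise orthogonal to $w$. Then the linearized equation $Lv=g+\phi d$ has no solution for $g=tw$, $t\ne0$. Testing (2.10) by $w$ gives $t\|w\|_2^2=-(e(w)v,v)$, so that $\|v\|_2\ge c|t|^{1/2}$.

## 2A. CHATTERING CONTROLS

Assume (1.2). For $\nu\in\bar Z_{\rm ad}$ define the *chattering set*

$$E_\nu:=\{x\in\Omega;\ \hat f(x,\cdot)\text{ is not }\nu_x\text{-a.e. constant}\}.$$

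On this set $\nu$ itself supplies a scalar control. For $x\in E_\nu$ let $i=i(x)$ be the first index for which $\hat f_i(x,\cdot)$ has positive variance under $\nu_x$. Put

$$\theta(x,s):=\frac{\hat f_i(x,s)-[\hat f_i\bullet\nu](x)}{1+2a_2(x)}\quad\text{for }x\in E_\nu,\ s\in S(x),$$

and $\theta:=0$ otherwise. Then $|\theta|\le1$ and $\theta\bullet\nu=0$. The field $d:=(\theta\hat f)\bullet\nu$ belongs to $L^2$. Its $i(x)$-th component is a positive multiple of the variance, so $\{d\ne0\}=E_\nu$. For $\|\phi\|_\infty\le1$,

$$\nu^\phi_x:=(1+\phi(x)\theta(x,\cdot))\nu_x\quad\text{satisfies}\quad\nu^\phi\in\bar Z_{\rm ad},\qquad\hat f\bullet\nu^\phi=\hat f\bullet\nu+\phi d.\tag{2.11}$$

## 3. CORRECTNESS OF THE RELAXATION

We shall use the purification theorem of Dvoretzky, Wald and Wolfowitz [7] in the following form, see [4, 11]. If finitely many jointly measurable integrands $\psi_j$ satisfy $|\psi_j|\bullet\nu\in L^1(\Omega)$, then there is a measurable $z$ with $\int_\Omega\psi_j(x,z(x))\,dx=\int_\Omega\psi_j\bullet\nu\,dx$ for all $j$.

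**Proposition 2.** *Let (1.1) and (1.2) hold, and let $(\nu,u)$ be admissible for $(\mathcal{RP})$. Then there are pairs $(z_k,u_k)$ admissible for $(\mathcal P)$ such that*

1. *$u_k\to u$ in $V$ and uniformly,*
2. *$\{z_k\}$ generates the Young measure $\nu$,*
3. *$J(z_k,u_k)\to\bar J(\nu,u)$.*

*In particular, $\inf(\mathcal P)=\min(\mathcal{RP})$ for every $\mu>0$.*

*Proof.* Fix a sequence of integrands $\psi_j$ beginning with $|s|^q$, $\min(1,\operatorname{dist}(s,S(x)))$ and $h\circ u$. Let it also contain all products $\eta(x)\omega(s)$ and $\zeta(x)\cdot\hat f(x,s)$, where $\eta,\omega,\zeta$ run through countable dense subsets of $L^1(\Omega)$, $C_0(\mathbb R^m)$ and $L^2(\Omega;\mathbb R^n)$. A purification of an element of $\bar Z_{\rm ad}$ which respects $\psi_1$ and $\psi_2$ belongs to $Z_{\rm ad}$.

It suffices to find admissible pairs with

$$u_k\to u\text{ in }V,\qquad\int_\Omega\psi_j(x,z_k)\,dx\to\int_\Omega\psi_j\bullet\nu\,dx\quad\text{for every }j.\tag{3.1}$$

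Indeed, point 2 is then clear, point 1 follows from (R2), and point 3 from (1.1b).

If $|E_\nu|=0$, let $z_k$ purify $\nu$ with respect to $\psi_1,\dots,\psi_k$ and $|\hat f-\hat f\bullet\nu|$. Then $\hat f(\cdot,z_k)=\hat f\bullet\nu$, and we take $u_k=u$.

Let now $|E_\nu|>0$. Apply Proposition 1 to $u$ and to the field $d$ from (2.11). Fix $k\ge3$, and put $\varepsilon:=\min(\varepsilon_0,1/k)$ and $K:=\{\phi\in\Phi;\ \|\phi\|_\infty\le\varepsilon\}$. We construct controls $z^\phi\in Z_{\rm ad}$, $\phi\in K$, such that $g(\phi):=\hat f(\cdot,z^\phi)-\hat f\bullet\nu^\phi$ is continuous from $K$ to $V^*$ and

$$\|g(\phi)\|_{V^*}\le\delta_0\varepsilon^2,\qquad\Big|\int_\Omega\big(\psi_j(x,z^\phi)-\psi_j\bullet\nu^\phi\big)dx\Big|\le\varepsilon\quad(j\le k).\tag{3.2}$$

Write $\nu^\phi=\vartheta\nu^++(1-\vartheta)\nu^-$, where $\vartheta:=(1+\phi)/2$ and $\nu^\pm:=(1\pm\theta)\nu$. For $l\ge k$ let $z^\pm\in Z_{\rm ad}$ purify $\nu^\pm$ with respect to $\psi_1,\dots,\psi_l$ and their products with a basis of $\Phi$. For every $\phi\in K$, the Young measures $\vartheta\delta_{z^+}+(1-\vartheta)\delta_{z^-}$ and $\nu^\phi$ then give the same integrals of $\psi_1,\dots,\psi_l$.

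The difference of their forces is bounded in $L^2$, and it is orthogonal to any given $\zeta$ from the dense set once $l$ is large. Since $L^2\to V^*$ is compact, we can fix $l$ so that this difference has $V^*$-norm at most $\delta_0\varepsilon^2/2$ for all $\phi\in K$.

Next extend $\phi$ by zero and divide $\mathbb R^n$ into cubes of side $\varrho$. In each cube take the initial slab in the $x_1$-direction whose volume fraction is the mean of $\vartheta$ over that cube. Let $\chi^\phi$ be the indicator of the union of these slabs, and put $z^\phi:=\chi^\phi z^++(1-\chi^\phi)z^-$. The map $\phi\mapsto\chi^\phi\in L^1(\Omega)$ is continuous, so $g$ is continuous by dominated convergence.

For $\gamma\in L^1(\Omega)$, extended by zero, let $\gamma_\varrho$ be its cubewise mean. Since $\chi^\phi-\vartheta$ has mean zero on each cube,

$$\Big|\int_\Omega(\chi^\phi-\vartheta)\gamma\,dx\Big|\le\|\gamma-\gamma_\varrho\|_{L^1(\mathbb R^n)}.$$

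As $\varrho\to0$, the right-hand side tends to zero uniformly on relatively compact subsets of $L^1$. We apply this to $\gamma=\psi_j(\cdot,z^+)-\psi_j(\cdot,z^-)$, $j\le k$, and to $\gamma=(\hat f(\cdot,z^+)-\hat f(\cdot,z^-))\cdot v$, $\|v\|_V\le1$. For small $\varrho$ we obtain (3.2).

Compose $g$ with the $\Phi$-component of the map from Proposition 1. This is a continuous map of $K$ into itself, so Brouwer's theorem gives a fixed point $\phi$. For the corresponding $v$ we have $\|v\|_V\le\varepsilon$ and

$$\mathcal N(u+v)=\hat f\bullet\nu+g(\phi)+\phi d=\hat f(\cdot,z^\phi).$$

Put $(z_k,u_k):=(z^\phi,u+v)$. Then (3.1) follows from (3.2) and the bound $|\psi_j\bullet(\nu^\phi-\nu)|\le\varepsilon|\psi_j|\bullet\nu$.

It remains to see that the relaxed infimum is attained. Admissible pairs exist by Leray's theorem. Along a minimizing sequence, (1.1a) bounds the $q$-th moments. A subsequence of the controls thus converges narrowly to an element of $\bar Z_{\rm ad}$, while by (R2) the states converge in $V$ and uniformly. The state equation passes to the limit by (1.1c), and the cost is lower semicontinuous, cf. [4]. ∎

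The assumption (1.2) cannot be omitted, even when the force depends smoothly on the velocity.

**Proposition 3.** *For every $\Omega$ and $\mu$ as in Section 1, there are $d\in C_c^\infty(\Omega;\mathbb R^n)$ and $F\in C^1(\bar\Omega\times\mathbb R^n;\mathbb R^n)$, smooth and compactly supported in the second variable, such that the data*

$$S(x)=\{-1,1\},\qquad f(x,r,s)=F(x,r)+s\,d(x),\qquad h(x,r,s)=\tfrac12|r|^2+s^2$$

*satisfy (1.1) and give $\min(\mathcal{RP})<\inf(\mathcal P)<\infty$.*

*Proof.* Let $w\in V\cap C^1(\bar\Omega;\mathbb R^n)$ be a Stokes eigenfunction, $\mu Aw=\kappa w$. Since $\Delta(\mu\Delta+\kappa)w=0$, it is analytic in $\Omega$, and so $w\ne0$ a.e. After renumbering the coordinates, there are concentric balls $B'\Subset B\Subset\Omega$ with $w_1\ne0$ on $\bar B$.

Choose $0\neq\eta\in C_c^\infty(B')$ and $\chi\in C_c^\infty(\mathbb R^n)$ equal to 1 on the unit ball. Put

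$$d:=\eta\,(w_1\mathbf e_2-w_2\mathbf e_1),\qquad F_k(x,r):=\chi(r)\big(\kappa r+k|r|^2w(x)\big).$$

Note that $d\cdot w=0$. For each $k$, (1.1) holds, and $(\mathcal P)$ has admissible pairs by the Leray-Schauder theorem. The relaxed control $\frac12(\delta_1+\delta_{-1})$ admits the state $u=0$, so $\min(\mathcal{RP})=|\Omega|$. We show that $F=F_k$ gives a gap for some $k$.

First, $u=0$ is not a state of $(\mathcal P)$. Otherwise $zd=\nabla p$ with $|z|=1$. The function $p$ is Lipschitz on $B$, and we may assume $p=0$ on the connected shell $B\setminus\bar B'$. Since $w\cdot\nabla p=0$,

$$0=\int_B\operatorname{div}(x_1p^2w)\,dx=\int_Bp^2w_1\,dx.$$

Thus $p=0$ in $B$ and $d=0$, which is false.

Suppose now that there is no gap for any $k$. By (R2), for each $k$ there is a state $u_k$ of $(\mathcal P)$, with $F=F_k$, such that $0<\|u_k\|_\infty\le k^{-2}$. Put $v_k:=u_k/\|u_k\|_2$. For every $\zeta\in V$ with $\zeta\cdot d=0$,

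$$\mu(\nabla v_k,\nabla\zeta)=\kappa(v_k,\zeta)+(e(\zeta)u_k,v_k)+k((u_k\cdot v_k)w,\zeta).\tag{3.3}$$

The choice $\zeta=w$ gives $k\int_\Omega|v_k|^2|w|^2dx=-(e(w)v_k,v_k)\le C$. Hence $v_k\to0$ strongly in $L^2(B)$ and weakly in $L^2(\Omega)$. By (R1), $\zeta_k:=A^{-1}v_k$ tends to zero weakly in $W^{2,2}$.

Take $\chi_0\in C_c^\infty(B)$ equal to 1 near $\bar B'$. Let $\mathcal D$ be the Bogovskiĭ operator of the shell $B\setminus\bar B'$. It is a bounded right inverse of the divergence from the zero-mean functions in $W^{1,2}_0$ into $W^{2,2}_0$, see [14, Section III.3]. Put

$$\zeta_k':=\chi_0\zeta_k-\mathcal D(\nabla\chi_0\cdot\zeta_k),\qquad\zeta_k'':=\zeta_k-\zeta_k'.$$

Both fields lie in $V$ and tend to zero weakly in $W^{2,2}$. The first is supported in $\bar B$, and the second vanishes on $B'$. Now

$$1=(\nabla v_k,\nabla\zeta_k)=-(v_k,\Delta\zeta_k')+(\nabla v_k,\nabla\zeta_k'').$$

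The first term on the right tends to zero because $v_k\to0$ in $L^2(B)$. The second tends to zero by (3.3), because $\zeta_k''\to0$ in $V$ and $k\|u_k\|_\infty\le1$. This is a contradiction. ∎

**Remark 2.** With $F=0$ in this example, Proposition 2 gives $\inf(\mathcal P)=|\Omega|$. The infimum is not attained, since $u=0$ is not a state of $(\mathcal P)$. Thus the approximation in Proposition 2 cannot be replaced by exact realization of the relaxed state.

## 4. MAXIMUM PRINCIPLE

In addition to (1.1) and (1.2), we now assume the tracking form

$$h(x,r,s)=\tfrac12|r-u_{\rm d}(x)|^2+\hat h(x,s),\qquad u_{\rm d}\in L^{q_0}(\Omega;\mathbb R^n),\quad q_0>n.\tag{4.1}$$

As in [17], the Hamiltonian is $\mathcal H_w(x,s):=w(x)\cdot\hat f(x,s)-\hat h(x,s)$. We call an admissible pair $(\nu,u)$ *locally optimal* if it minimizes $\bar J$ among the admissible pairs $(\tilde\nu,\tilde u)$ for which $\|\tilde u-u\|_V+\|\hat f\bullet(\tilde\nu-\nu)\|_2$ is small enough.

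A field $0\ne d\in L^2(\Omega;\mathbb R^n)$ is a *free direction* at $\nu$ if there are $b,c\in L^1(\Omega)$, $c\ge0$, such that for every $\phi$ with $\|\phi\|_\infty\le1$ some $\nu^\phi\in\bar Z_{\rm ad}$ satisfies

$$\hat f\bullet\nu^\phi=\hat f\bullet\nu+\phi d,\qquad\hat h\bullet\nu^\phi\le\hat h\bullet\nu+b\phi+c\phi^2.\tag{4.2}$$

The direction is *flat* if one can take $c=0$.

**Proposition 4.** *Let (1.1), (1.2) and (4.1) hold. Let $(\nu,u)$ be locally optimal, and let $d$ be a free direction at $\nu$. Then there is $w\in V\cap C^1(\bar\Omega;\mathbb R^n)$ such that*

$$L^*w=u_{\rm d}-u,\qquad[\mathcal H_w\bullet\nu](x)=\max_{s\in S(x)}\mathcal H_w(x,s)\quad\text{for a.a. }x\in\Omega.\tag{4.3}$$

*If $d$ is flat, $w$ can be chosen so that, in addition,*

$$e(w)\le\tfrac12I\quad\text{a.e. on }\{d\ne0\}.\tag{4.4}$$

*Proof.* Take $c=0$ if $d$ is flat. Let $Y:=V^*\times\mathbb R$ and

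$$T(v,\phi):=\Big(Lv-\phi d,\ (u-u_{\rm d},v)+\int_\Omega b\phi\,dx\Big),$$
$$Q((v,\phi),(v',\phi')):=\Big(\mathcal B(v,v'),\ \tfrac12(v,v')+2\int_\Omega c\phi\phi'\,dx\Big),$$
$$y(\tilde\nu):=\Big(\hat f\bullet(\nu-\tilde\nu),\ \int_\Omega\hat h\bullet(\tilde\nu-\nu)\,dx\Big),\qquad y_0:=(0,1).$$

Every $(w,\lambda)$ in the annihilator $\Lambda$ of $\operatorname{ran}T$ satisfies $L^*w=\lambda(u_{\rm d}-u)$, and so $w\in C^1(\bar\Omega;\mathbb R^n)$. For $\xi=(v,\phi)$ and $M_{w,\lambda}:=\frac\lambda2I-e(w)$,

$$\langle(w,\lambda),Q(\xi,\xi)\rangle=(M_{w,\lambda}v,v)+2\lambda\int_\Omega c\phi^2dx.\tag{4.5}$$

Let $\Sigma$ be the compact, possibly empty, set of unit vectors of $\Lambda$ which are nonnegative on $y_0$ and on all $y(\tilde\nu)$, $\tilde\nu\in\bar Z_{\rm ad}$.

Let $(w,\lambda)\in\Sigma$ with $\lambda>0$. Then $\nu$ maximizes $\int_\Omega\mathcal H_{w/\lambda}\bullet\tilde\nu\,dx$ over $\bar Z_{\rm ad}$. Take countably many measurable selections $s_j$ of $S$ whose values are dense in $S(x)$. Replacing $\nu$ by $\delta_{s_j}$ on arbitrary measurable sets on which $s_j$ is bounded, we see that $w/\lambda$ satisfies (4.3).

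Suppose the proposition is false. Then each $(w,\lambda)\in\Sigma$ either has $\lambda=0$, or else $d$ is flat and $w/\lambda$ violates (4.4). In both cases $\lambda c=0$, and $M_{w,\lambda}$ has a negative eigenvalue on a subset of $\{d\ne0\}$ of positive measure. In the first case this follows from Lemma 2.

Apply Lemma 3 to $\mathcal M:=\{M_{w,\lambda};\ (w,\lambda)\in\Sigma\}$, with $X_0$ the kernel of the second component of $T$, and with $\mathfrak q$ equal to $Q$ modulo $\operatorname{ran}T$. We obtain $\xi_i\in\ker T$ with $Q(\xi_i,\xi_j)\in\operatorname{ran}T$ for $i\ne j$. By (4.5), each element of $\Sigma$ is negative on some $Q(\xi_i,\xi_i)$.

Every other unit vector of $\Lambda$ is negative on $y_0$ or on some $y(\tilde\nu)$. Since the unit sphere of $\Lambda$ is compact, the assumptions of Lemma 4 hold for the $\xi_i$, the vector $y_0$, and finitely many vectors $y(\nu_1),\dots,y(\nu_l)$.

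Hence (2.9) with $g=0$ has arbitrarily small solutions $\xi=(v,\phi)$, $t_0,\dots,t_l>0$. Put

$$\tilde\nu:=\tfrac12\nu^{2\phi}+\Big(\tfrac12-\sum_{j=1}^lt_j\Big)\nu+\sum_{j=1}^lt_j\nu_j\in\bar Z_{\rm ad}.$$

The first component of (2.9) says that $\mathcal N(u+v)=\hat f\bullet\tilde\nu$. The second, together with (4.2), gives $\bar J(\tilde\nu,u+v)\le\bar J(\nu,u)-t_0$. This contradicts local optimality. ∎

**Corollary 1.** *Let (1.1), (1.2) and (4.1) hold, and let $(\nu,u)$ be admissible with $|E_\nu|>0$.*

1. *If $(\nu,u)$ is locally optimal, then (4.3) holds for some $w$ with $e(w)\le\frac12I$ a.e. on $E_\nu$.*
2. *Suppose that $E_\nu$ meets every ball in $\Omega$ in a set of positive measure. Then $(\nu,u)$ is locally optimal if and only if it is globally optimal, and if and only if (4.3) holds for some $w$ with $e(w)\le\frac12I$ in $\Omega$.*

*Proof.* The direction $d$ in (2.11) is flat, with $b=(\theta\hat h)\bullet\nu$. This proves point 1. In point 2, the bound extends from $E_\nu$ to $\Omega$ by continuity.

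Conversely, let $w$ satisfy (4.3) and let $(\tilde\nu,u+v)$ be admissible. Testing (2.1) by $w$ gives the increment formula of [17, Lemma 3], for which uniqueness is not needed:

$$\bar J(\tilde\nu,u+v)-\bar J(\nu,u)=\int_\Omega\mathcal H_w\bullet(\nu-\tilde\nu)\,dx+\big((\tfrac12I-e(w))v,v\big).$$

Both terms are nonnegative if $e(w)\le\frac12I$. ∎

Proposition 4 also applies to the classical problem with box constraints. The state may be degenerate, and the control may have a single component.

**Corollary 2.** *Let $S(x)=\prod_{i=1}^m[\underline s_i,\overline s_i]$ and $\hat f(x,s)=f_0(x)+\sum_is_id_i(x)$ with $f_0,d_i\in L^2(\Omega;\mathbb R^n)$. Let (4.1) hold with $\hat h=\frac\gamma2|s|^2$, $\gamma\ge0$, and let $(z,u)$ solve $(\mathcal P)$. Suppose that, for some $i$, the set*

$$G:=\{x;\ \underline s_i<z_i(x)<\overline s_i,\ d_i(x)\ne0\}$$

*has positive measure. Then (4.3) holds with $\nu=\delta_z$ for some $w$. If $\gamma=0$, one can also require $e(w)\le\frac12I$ a.e. on $G$.*

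*Proof.* Adding a constant to $\hat h$ ensures (1.1a). By Proposition 2, $(\delta_z,u)$ solves $(\mathcal{RP})$. Put $\varrho:=\min(z_i-\underline s_i,\overline s_i-z_i)$. Then (4.2) holds with $\nu^\phi=\delta_{z+\phi\varrho\mathbf e_i}$, $d=\varrho d_i$, $b=\gamma\varrho z_i$ and $c=\gamma\varrho^2/2$. ∎

**Remark 3.** The constant $\frac12$ is sharp. Take a divergence-free $w\in C_c^\infty(\Omega;\mathbb R^n)$ and a bounded, nowhere vanishing field $d$. Let $S=\{-1,1\}$, $\hat f=sd$, $\hat h=K+s\,w\cdot d$ with $K$ large, and $u_{\rm d}=-\mu\Delta w$. The pair $\nu=\frac12(\delta_1+\delta_{-1})$, $u=0$ has $E_\nu=\Omega$. Its only adjoint state is $w$, and (4.3) holds because $\mathcal H_w$ is constant. By Corollary 1, this pair is globally optimal if $e(w)\le\frac12I$. Otherwise it is not even locally optimal, however small the force $d$ is.

**Remark 4.** Proposition 2 covers all relaxed controls. Proposition 4, in contrast, says nothing about optimal controls without a free direction, such as purely bang-bang controls at a degenerate state.
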